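\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Optimal Constant in the R\'enyi Refinement\\ of McDiarmid's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the R\'enyi refinement of McDiarmid's inequality due to Esposito, Vandenbroucque and Gastpar can be extended. Their bound subtracts a correction, indexed by the order $\alpha$, from a quadratic estimate of the logarithmic moment-generating function. It was proved for additive functions only. We prove a bound of the same form for every function with bounded differences on every product space, and we find its optimal dimension-free constant for each order and each marginal law. The constant depends on the marginal only through its balance coefficient, does not vary on $1/2\leq\alpha<1$, and drops by a factor between $3/2$ and $4$ at $\alpha=1$. For fair bits and orders below one, their constant for sums remains valid exactly when $\alpha\leq2/3$. The lower bounds come from a characterisation of the divergences of exponential tilts on the biased cube in high dimension. For Bernoulli sums with a fixed deviation and a vanishing parameter, we also compute the limiting gap between the R\'enyi and Chernoff exponents.
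\end{abstract}

\section{Introduction}\noindent
Consider a function $f$ of $n$ independent random variables whose $i$th argument can move its value by at most $c_i$. McDiarmid's inequality~\cite{mcdiarmid} follows from the estimate $K(\lambda)\leq\lambda^2\sum_ic_i^2/8$, where $K$ is the logarithmic moment-generating function (log-MGF) of $f-\E[f]$. When the marginal laws are known, this estimate can be sharpened. The best quadratic coefficient is the Kearns--Saul constant, evaluated at the balance coefficient of Ordentlich and Weinberger~\cite{kearns-saul,ordentlich-weinberger,raginsky-sason}. Alon, Boppana and Spencer~\cite{abs} found the best bound on $K$ when it is not required to be quadratic.

Esposito, Vandenbroucque and Gastpar~\cite{evg} recently obtained a bound of a different form,
\begin{equation}
K(\lambda)\leq\frac{C_\alpha\lambda^2}{2}-E_\alpha(\lambda).
\label{eq:evg}
\end{equation}
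Here $E_\alpha(\lambda)$ is the KL divergence of the exponential tilt of the underlying measure, minus its R\'enyi divergence of order $\alpha$. For Bernoulli sums, they showed that \eqref{eq:evg} strictly improves on the Kearns--Saul tail bound over a range of deviations. Their proof needs $f$ to be additive. They also showed that the transport inequality behind it fails for general measures, including tilts of functions with bounded differences. This leaves open whether \eqref{eq:evg} itself survives without additivity, and how large the gain for sums can be.

We first show that \eqref{eq:evg} holds for all functions with bounded differences, and we identify the optimal constant that does not depend on the dimension. Let $\gamma_\alpha(p)$ be the best constant in \eqref{eq:evg} for a single $\Ber(p)$ variable. For a marginal with balance coefficient $p$, the optimal constant per coordinate is
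\[
\gamma_\alpha(p)\ \text{ if }\alpha\leq\tfrac12,\qquad
\gamma_{1/2}(p)\ \text{ if }\tfrac12\leq\alpha<1,\qquad
\gamma_1(p)\ \text{ if }\alpha\geq1.
\]
For fair bits, these values are $2-\alpha$, $3/2$ and $1$ times McDiarmid's constant. With any smaller constant, even the resulting tail bound fails by a factor exponential in $n$. Consequently, on the biased cube, the constant of~\cite{evg} extends to all functions with bounded differences up to a critical order, which is $2/3$ for fair bits. On the cube we also find the asymptotically best bound on $K$ given a lower bound on $E_\alpha$. It is smaller than the bound of~\cite{abs} as soon as the correction exceeds that of the sum. As in~\cite{evg}, the correction depends on $f$, and applying these bounds requires an estimate of it.

Our upper bound avoids transport inequalities. It uses the martingale estimate of~\cite{abs} and the tensorisation of entropy~\cite{blm,maurer,raginsky-sason}, both of which are standard. These two estimates can be extremised by different sets, so the main work is to show that combining them loses nothing. For the lower bound we prove that, on the biased cube, monotonicity and the inequality used in Herbst's argument are asymptotically the only constraints on the divergences of tilts. The closest statement we know is the converse to Herbst's argument in~\cite[Problem 3.12]{vanhandel}, which concerns a single variable and loses a constant factor.

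Finally, we return to $\Ber(p)$ sums with a fixed deviation $u$. As $p\to0$, the Kearns--Saul exponent falls short of the Chernoff exponent by about $u(1-u)\log(1/p)$. We prove that the shortfall of the R\'enyi exponent converges to the binary KL divergence $d(u\Vert q_\star)$, where $q_\star\approx0.740$.

\section{Preliminaries}
\subsection{Notation and divergences}\noindent
We use natural logarithms. The R\'enyi divergence of order $\alpha>0$, $\alpha\neq1$, is
$D_\alpha(\nu\Vert\mu)=\frac1{\alpha-1}\log\int(\dd\nu/\dd\mu)^\alpha\,\dd\mu$, and $D_1=D$ is the KL divergence. It is nondecreasing in $\alpha$~\cite{vanerven}. Between Bernoulli laws we write $d_\alpha(q\Vert p)$ and $d(q\Vert p)$.

Throughout, $\mu=\mu_1\otimes\cdots\otimes\mu_n$, and $f$ is a measurable function satisfying
\begin{equation}
|f(x^n)-f(y^n)|\leq\sum_{i=1}^nc_i\1_{\{x_i\neq y_i\}}.
\label{eq:bd}
\end{equation}
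We call $f$ \emph{Lipschitz} if this holds with every $c_i=1$. The \emph{balance coefficient} of a law $P$ is $\sup\{P(S):P(S)\leq1/2\}$. We write $p_i$ for that of $\mu_i$, and assume $p_i>0$ to exclude degenerate coordinates.

\subsection{The R\'enyi correction}\noindent
Let $K(\lambda)=\log\E_\mu[e^{\lambda(f-\E_\mu[f])}]$, and let $\nu_\lambda$ be the probability measure with density proportional to $e^{\lambda f}$ with respect to $\mu$. Set
\[
H(\lambda)=D(\nu_\lambda\Vert\mu),\qquad
E_\alpha(\lambda)=H(\lambda)-D_\alpha(\nu_\lambda\Vert\mu).
\]
The correction $E_\alpha$ is nonincreasing in $\alpha$ and vanishes at $\alpha=1$. Direct computation gives
\begin{equation}
H(\lambda)=\lambda K'(\lambda)-K(\lambda)=\int_0^\lambda sK''(s)\,\dd s,
\qquad
K(\lambda)=\lambda\int_0^\lambda\frac{H(s)}{s^2}\,\dd s.
\label{eq:herbst}
\end{equation}
In particular, $H$ is continuous and nondecreasing on $[0,\infty)$. For $\alpha\neq1$,
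\begin{equation}
D_\alpha(\nu_\lambda\Vert\mu)=\frac{\alpha K(\lambda)-K(\alpha\lambda)}{1-\alpha}
=\frac{\alpha\lambda}{1-\alpha}\int_{\alpha\lambda}^{\lambda}\frac{H(s)}{s^2}\,\dd s.
\label{eq:average}
\end{equation}
The last expression is a weighted average of $H$ between $\alpha\lambda$ and $\lambda$. The quantity that \eqref{eq:evg} bounds is therefore
\begin{equation}
K(\lambda)+E_\alpha(\lambda)=H(\lambda)+\frac{(1-2\alpha)K(\lambda)+K(\alpha\lambda)}{1-\alpha}.
\label{eq:decomposition}
\end{equation}

\subsection{Bernoulli constants}\noindent
Let $\sigma(x)=1/(1+e^{-x})$ and $L_a=\log((1-a)/a)$. For a single $\Ber(a)$ variable, the tilted parameter and the functions $K$ and $H$ are
\[
q_a(s)=\sigma(s-L_a),\qquad k_a(s)=\log(1-a+ae^s)-as=d(a\Vert q_a(s)),\qquad h_a(s)=d(q_a(s)\Vert a),
\]
with $k_a=h_a=0$ for $a\in\{0,1\}$. Note that $k_a''(s)=\sigma'(s-L_a)$, where $\sigma'$ is even, decreasing on $[0,\infty)$, and at most $1/4$. The value of $K+E_\alpha$ for a $\Ber(p)$ variable is
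\[
\Phi_\alpha(p,s)=s\bigl(q_p(s)-p\bigr)-d_\alpha(q_p(s)\Vert p).
\]
For $0<p\leq1/2$, define
\begin{equation}
\gamma_\alpha(p)=\sup_{s>0}\frac{2\Phi_\alpha(p,s)}{s^2},
\qquad
\kappa_\alpha(p)=\sup_{q\neq p}\frac{(q-p)^2}{2d_\alpha(q\Vert p)}.
\label{eq:constants}
\end{equation}
Theorem 2 of~\cite{evg} proves \eqref{eq:evg} for Bernoulli sums and $0<\alpha<1$, with $C_\alpha=n\kappa_\alpha(p)$. The inequality $sm-m^2/(2\kappa)\leq\kappa s^2/2$ shows that $\gamma_\alpha(p)\leq\kappa_\alpha(p)$.

At order one, both constants equal the Kearns--Saul constant~\cite{kearns-saul,berend-kontorovich,ordentlich-weinberger},
\begin{equation}
\gamma_1(p)=\kappa_1(p)=\frac{1-2p}{2L_p},\qquad \kappa_1(1/2)=\frac14,
\label{eq:ks}
\end{equation}
which increases on $(0,1/2]$. We extend it to $[0,1]$ by symmetry and continuity. Proposition 2 of~\cite{evg} then gives, for $0<\alpha<1$,
\begin{equation}
\frac{(q-p)^2}{2d_\alpha(q\Vert p)}\leq\kappa_1(p)+\frac{1-\alpha}{\alpha}\kappa_1(q),
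\qquad\text{hence}\qquad
\kappa_\alpha(p)\leq\kappa_1(p)+\frac{1-\alpha}{4\alpha}.
\label{eq:gilardoni}
\end{equation}

\subsection{Two standard estimates}\noindent
The first estimate below is essentially that of~\cite{abs}; see also~\cite{eshima}. The second is the usual step of the entropy method. We include the proof to make the dependence on the marginals explicit.

\begin{lemma}\label{lem:tensor}
Let $\mathcal A_i$ be the set of values $\mu_i(S)$ that are at most $1/2$. If $f$ satisfies \eqref{eq:bd}, then for every $\lambda>0$,
\[
K(\lambda)\leq\sum_{i=1}^n\sup_{a\in\mathcal A_i}k_a(c_i\lambda),
\qquad
H(\lambda)\leq\sum_{i=1}^n\sup_{a\in\mathcal A_i}h_a(c_i\lambda).
\]
\end{lemma}

\begin{proof}
Let $P$ be a marginal, let $0\leq g\leq1$, and let $s>0$. Since $g=\int_0^1\1_{\{g>u\}}\dd u$, H\"older's inequality bounds the centred log-MGF of $g$ at $s$ by $\sup_Sk_{P(S)}(s)$. Likewise,
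\[
e^{sg}=\int_0^1e^{s\1_{S_u}}\dd u,\qquad S_u=\{e^{sg}-1>u(e^s-1)\}.
\]
Thus the tilt of $P$ by $sg$ is a mixture of tilts by multiples $s\1_S$ of indicators. By convexity, its KL divergence from $P$ is at most $\sup_Sh_{P(S)}(s)$. For $a\leq1/2$ we have $k_{1-a}''\leq k_a''$ on $[0,\infty)$, so both suprema can be restricted to $P(S)\leq1/2$.

Given the past, the $i$th increment of the Doob martingale of $f$ is a centred function of $X_i$ with oscillation at most $c_i$. Iterating the first bound proves the estimate for $K$. By tensorisation of entropy~\cite{blm}, $H(\lambda)$ is at most the sum over $i$ of the expected divergence from $\mu_i$ of the conditional law of $X_i$ under $\nu_\lambda$, given the other coordinates. Each such law is a tilt of $\mu_i$ by a function with oscillation at most $c_i\lambda$, so the second bound applies.
\end{proof}

\section{An Obstruction for Nonadditive Functions}\noindent
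For a Lipschitz function under $\Ber(p)^{\otimes n}$ with $p\leq1/2$, Lemma~\ref{lem:tensor} gives $K\leq nk_p$ and $H\leq nh_p$. We also know that $H$ is nonnegative, continuous and nondecreasing. The next result shows that nothing else constrains $H/n$ in high dimension. By \eqref{eq:herbst} and \eqref{eq:average}, it describes $K$ and the R\'enyi divergences of the tilts as well.

\begin{theorem}\label{thm:profiles}
Let $0<p\leq1/2$, and let $h$ be a continuous nondecreasing function on $[0,\infty)$ with $0\leq h\leq h_p$. Set $k(\lambda)=\lambda\int_0^\lambda h(s)s^{-2}\dd s$. There are Lipschitz functions $f_n$ on $\{0,1\}^n$ whose functions $K_n$ and $H_n$ under $\mu=\Ber(p)^{\otimes n}$ satisfy
\[
K_n(\lambda)/n\to k(\lambda),\qquad H_n(\lambda)/n\to h(\lambda)\qquad\text{for every }\lambda>0.
\]
Moreover, if $h(\lambda)>0$, there are thresholds $t_n$, positive for large $n$, such that
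\begin{equation}
\mu\bigl(f_n-\E_\mu[f_n]\geq t_n\bigr)\geq e^{-\lambda t_n+K_n(\lambda)-o(n)}.
\label{eq:tight-tail}
\end{equation}
\end{theorem}

\begin{proof}
The function $k$ is continuously differentiable on $(0,\infty)$, with $sk'(s)-k(s)=h(s)$ and $0\leq k\leq k_p$. Write $J(x)=d(x\Vert p)$. Define $F(x)=0$ for $x\leq p$, and
\begin{equation}
F(x)=\inf_{s>0}\frac{k(s)+J(x)}{s},\qquad p<x\leq1.
\label{eq:F}
\end{equation}
The function $F$ is nonnegative and nondecreasing. The derivative in $s$ of the ratio in \eqref{eq:F} is
\begin{equation}
\frac{h(s)-J(x)}{s^2}.
\label{eq:ratio-derivative}
\end{equation}

We claim that $F$ is $1$-Lipschitz. Fix $p<x<1$ and let $\theta=J'(x)$, so that $q_p(\theta)=x$ and $h_p(\theta)=J(x)$. For $s\leq\theta$ we have $h(s)\leq h_p(s)\leq J(x)$. By \eqref{eq:ratio-derivative}, the infimum defining $F(x)$ can be restricted to $s\geq\theta$. It follows that
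\[
0\leq F(y)-F(x)\leq\frac{J(y)-J(x)}{J'(x)},\qquad x<y\leq1.
\]
Hence $F$ is locally Lipschitz on $(p,1)$ with $F'\leq1$ almost everywhere, and it is continuous at $1$. It is also continuous at $p$, because $F(x)\leq(k_p(\theta)+h_p(\theta))/\theta=x-p$. This proves the claim. Therefore $f_n(x^n)=nF(n^{-1}\sum_ix_i)$ is Lipschitz.

Fix $\lambda>0$. By definition, $\lambda F(x)-J(x)\leq k(\lambda)$ for all $x\in[0,1]$. Choose $x_\lambda\in[p,1)$ with $J(x_\lambda)=h(\lambda)$. If $h(\lambda)>0$, then \eqref{eq:ratio-derivative} shows that the infimum defining $F(x_\lambda)$ is attained at $s=\lambda$. If $h(\lambda)=0$, then $k(\lambda)=0$ and $x_\lambda=p$. In both cases,
\begin{equation}
\lambda F(x_\lambda)-h(\lambda)=k(\lambda)=\max_{0\leq x\leq1}\{\lambda F(x)-J(x)\}.
\label{eq:laplace}
\end{equation}
The sample mean $\overline X_n$ equals $j/n$ with probability between $e^{-nJ(j/n)}/(n+1)$ and $e^{-nJ(j/n)}$. Also, $\E_\mu[f_n]/n\to F(p)=0$. Thus \eqref{eq:laplace} gives $K_n/n\to k$. The functions $K_n/n$ are convex and their limit is differentiable, so their derivatives converge too. This gives $H_n/n\to h$.

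Finally, suppose that $h(\lambda)>0$, and let $t_n=nF(x_\lambda)-\E_\mu[f_n]$. By \eqref{eq:laplace}, $t_n>0$ for large $n$, and $-\lambda t_n+K_n(\lambda)=-nh(\lambda)+o(n)$. The event in \eqref{eq:tight-tail} contains $\{\overline X_n\geq x_\lambda\}$, whose probability is $e^{-nh(\lambda)+o(n)}$.
\end{proof}

We can now choose $h$ to make $K+E_\alpha$ large. Raising $h$ just before $\lambda$ increases $H(\lambda)$ and leaves the integrals in \eqref{eq:herbst} and \eqref{eq:average} almost unchanged. This lets every order between $1/2$ and $1$ behave like the order $1/2$. Define
\[
\beta(\alpha)=
\begin{cases}
\alpha,&0<\alpha\leq1/2,\\
1/2,&1/2<\alpha<1,\\
1,&\alpha\geq1.
\end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $P$ be a law with balance coefficient $p>0$. Fix $\alpha>0$ and $A<\gamma_{\beta(\alpha)}(p)$. There are $\lambda,\eta>0$ such that, for all large $n$, some Lipschitz function $f$ and some $t>0$ satisfy, under $\mu=P^{\otimes n}$,
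\[
\mu\bigl(f-\E_\mu[f]\geq t\bigr)\geq\exp\Bigl(-\lambda t+\frac{nA\lambda^2}{2}-E_\alpha(\lambda)+\eta n\Bigr).
\]
In particular, \eqref{eq:evg} fails with $C_\alpha=nA$.
\end{theorem}

\begin{proof}
Write $\beta=\beta(\alpha)$. By \eqref{eq:constants} and continuity in $p$, there are $\lambda>0$ and a set $S$ with $a=P(S)\in(0,1/2]$ such that $\Phi_\beta(a,\lambda)>A\lambda^2/2$. We apply Theorem~\ref{thm:profiles} to the $\Ber(a)$ variables $\1_S(X_i)$. In view of \eqref{eq:tight-tail}, it suffices to find admissible functions $h$ with $h(\lambda)>0$ for which $\lim_n(K_n(\lambda)+E_\alpha(\lambda))/n$ is arbitrarily close to $\Phi_\beta(a,\lambda)$.

For $\alpha\leq1/2$, take $h=h_a$. For $\alpha\geq1$, take $h(s)=h_a(\min\{s,\lambda\})$. Then $k(\lambda)=k_a(\lambda)=\Phi_1(a,\lambda)$, and $E_\alpha(\lambda)/n\to0$ by \eqref{eq:average}.

Let $1/2<\alpha<1$ and $0<\varepsilon<\lambda/2$. Let $\tau$ be the continuous function that equals $s$ outside $[\lambda/2,\lambda]$, equals $\lambda/2$ on $[\lambda/2,\lambda-\varepsilon]$, and is linear on $[\lambda-\varepsilon,\lambda]$. It is nondecreasing and $\tau(s)\leq s$, so $h=h_a\circ\tau$ is admissible. We have $h(\lambda)=h_a(\lambda)$. Letting $n\to\infty$ and then $\varepsilon\to0$ in \eqref{eq:herbst} and \eqref{eq:average} gives
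\[
\frac{K_n(\lambda)}{n}\to2k_a(\lambda/2)+h_a(\lambda/2),
\qquad
\frac{D_\alpha(\nu_\lambda\Vert\mu)}{n}\to h_a(\lambda/2).
\]
The second limit uses $\alpha\lambda\geq\lambda/2$. Hence $(K_n(\lambda)+E_\alpha(\lambda))/n$ tends to $h_a(\lambda)+2k_a(\lambda/2)$, which is $\Phi_{1/2}(a,\lambda)$ by \eqref{eq:decomposition}.
\end{proof}

\section{Arbitrary Functions with Bounded Differences}\noindent
We now show that Theorem~\ref{thm:lower} is the only obstruction. For $\alpha\leq1/2$, all coefficients in \eqref{eq:decomposition} are nonnegative, so Lemma~\ref{lem:tensor} can be applied to each term. On an alphabet with more than two letters, however, the suprema in that lemma need not be attained at the same $a$. We first show that this does not affect the quadratic constant.

\subsection{Reduction to the balance coefficient}\noindent
For $0<p<1/2$, let $\bar k(s)=\max_{0\leq a\leq p}k_a(s)$ and $\bar h(s)=\max_{0\leq a\leq p}h_a(s)$, and set
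\[
G_\theta(s)=\frac{\bar h(s)+\bar k(\theta s)/\theta}{s^2}.
\]
The function $\Lambda$ in the next proof is the largest KL divergence of a tilt with a given oscillation. It also arises in the analysis of bounded-range mechanisms in differential privacy~\cite{ddr}.

\begin{proposition}\label{prop:balance}
For each $0<p<1/2$ there is $s_p>0$ with the following property. For every $\theta\in(0,1/2]\cup\{1\}$, the function $G_\theta$ equals $[h_p(s)+k_p(\theta s)/\theta]/s^2$ on $(0,s_p]$ and is nonincreasing on $[s_p,\infty)$.
\end{proposition}

\begin{proof}
\emph{The maximisers.} The map $a\mapsto k_a(s)$ is strictly concave on $[0,1]$. With $z=s/2$, its maximiser and its maximum are
\[
b^*(s)=\frac1s-\frac1{e^s-1},\qquad \Lambda(s)=\log\frac{\sinh z}{z}+z\coth z-1.
\]
The map $T(a)=1-q_a(s)$ is a decreasing involution of $[0,1]$, and $h_a(s)=k_{T(a)}(s)$. Thus $a\mapsto h_a(s)$ increases and then decreases, and it attains the same maximum $\Lambda(s)$ at
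\[
a^*(s)=T(b^*(s))=-\frac{\dd}{\dd s}\,\frac{s}{e^s-1}.
\]
Since $s/(e^s-1)$ is strictly convex, $a^*$ decreases strictly from $1/2$ to $0$. Moreover, $b^*(s)=s^{-1}\int_0^sa^*(u)\,\dd u$, so $b^*$ is decreasing and $b^*\geq a^*$. Define $s_p$ by $a^*(s_p)=p$. For $s\leq s_p$ we have $p\leq a^*(s)\leq b^*(\theta s)$. Both maxima in $G_\theta$ are then attained at $p$, which proves the first assertion.

\emph{The derivative.} Let $s>s_p$, so that $\bar h(s)=\Lambda(s)$. Write
\[
a=a^*(s),\qquad t=\theta s,\qquad b=\min\{p,b^*(t)\}\geq a.
\]
The maximum defining $\bar k(t)$ is attained only at $b$, so $\bar k'(t)=k_b'(t)$. Put $m_b(t)=tk_b'(t)-2k_b(t)=h_b(t)-k_b(t)$ and $R=2\Lambda(s)-s\Lambda'(s)$. Then $s^3G_\theta'(s)=-R+s\,m_b(t)/t$. It remains to prove that
\begin{equation}
M:=\frac{m_b(t)}{t}\leq\frac Rs.
\label{eq:goal}
\end{equation}

Suppose that $\theta=1$. Since $\Lambda'(s)=k_{b^*}'(s)$ with $b^*=b^*(s)$, we have $R=k_{b^*}(s)-h_{b^*}(s)=h_a(s)-k_a(s)$. Now $a\leq b\leq b^*$ gives $h_b(s)\leq h_a(s)$ and $k_b(s)\geq k_a(s)$. This proves \eqref{eq:goal}.

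Suppose from now on that $\theta\leq1/2$, so that $t\leq z$. Let $y_j=z^2/(\pi j)^2$ and $w_j=y_j/(1+y_j)$ for $j\geq1$. The expansions $\log(\sinh z/z)=\sum_j\log(1+y_j)$ and $z\coth z-1=2\sum_jw_j$ give
\[
R=\sum_j\bigl[-2\log(1-w_j)-2w_j+4w_j^2\bigr]\geq5\sum_jw_j^2.
\]
Since $w_j\geq y_j/(1+y_1)$ and $\sum_jy_j^2=z^4/90$, it follows that
\begin{equation}
\frac Rs\geq\frac{z^3}{36(1+z^2/\pi^2)^2}.
\label{eq:R-lower}
\end{equation}
On the other hand, integration by parts gives
\begin{equation}
M=\frac1t\int_0^t(2u-t)k_b''(u)\,\dd u=\frac1t\int_0^tu(t-u)\,\sigma''(u-L_b)\,\dd u.
\label{eq:M}
\end{equation}
We distinguish three ranges of $z$.

\emph{The range $z\leq1$.} We have
\[
\sigma(s-L_a)-\frac12=\frac12-b^*(s)=\frac1z\sum_jw_j\geq\frac{z}{6(1+z^2/\pi^2)}\geq\frac z8.
\]
Since $\sigma'\leq1/4$, this implies $s-L_a\geq z/2$, and hence $L_b\leq L_a\leq3z/2$. Also, $\sigma''(x)=-\sigma'(x)\tanh(x/2)\leq\max\{-x,0\}/8$. Thus $\sigma''(u-L_b)\leq(3z/2-u)/8$ in \eqref{eq:M}, and
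\[
M\leq\frac{t^2(3z-t)}{96}\leq\frac{z^3}{48}.
\]
As $(1+\pi^{-2})^2<4/3$, inequality \eqref{eq:goal} follows from \eqref{eq:R-lower}.

\emph{The range $1\leq z\leq4$.} Since $\max\sigma''=1/(6\sqrt3)$, equation \eqref{eq:M} gives $M\leq z^2/(36\sqrt3)$. By \eqref{eq:R-lower}, it suffices that $(1+z^2/\pi^2)^2\leq\sqrt3\,z$. The left-hand side is convex. It is less than $1.22$ at $z=1$ and less than $6.88$ at $z=4$, while $4\sqrt3>6.92$.

\emph{The range $z\geq4$.} Let $q=q_b(t)$. The variational formula for KL divergence gives
\[
\frac{tM}{2}=\frac t2(q-b)-d(b\Vert q)\leq k_{1-q}(t/2)\leq\Lambda(t/2).
\]
The function $\Lambda$ is convex and vanishes at $0$, so $sM\leq4\Lambda(z/2)$. For $r\geq2$,
\[
\Lambda(r)=r-\log r-1+\log(1-e^{-r})+\frac r{e^r-1}\leq r-\log r-0.68.
\]
Differentiating $\Lambda$ gives, for $z\geq4$,
\[
R=2\log\frac{\sinh z}{z}-1+\frac{z^2}{\sinh^2z}\geq2z-2\log(2z)-1.01.
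\]
Therefore $R-4\Lambda(z/2)\geq2\log(z/8)+1.71>0$. This proves \eqref{eq:goal} in the last range.
\end{proof}

\subsection{Concentration with the optimal constant}

\begin{theorem}\label{thm:upper}
Let $\mu$ be a product measure whose marginals have balance coefficients $p_i>0$, and let $f$ satisfy \eqref{eq:bd}. For $\alpha>0$, set $C_\alpha^\star=\sum_{i=1}^nc_i^2\gamma_{\beta(\alpha)}(p_i)$. Then, for every $\lambda>0$,
\begin{equation}
K(\lambda)\leq\frac{C_\alpha^\star\lambda^2}{2}-E_\alpha(\lambda),
\label{eq:main}
\end{equation}
and for every $t>0$,
\begin{equation}
\mu\bigl(f-\E_\mu[f]\geq t\bigr)\leq\inf_{\lambda>0}e^{-\lambda t+C_\alpha^\star\lambda^2/2-E_\alpha(\lambda)}.
\label{eq:main-tail}
\end{equation}
For every fixed common marginal with balance coefficient $p$, neither inequality holds in all dimensions with a smaller constant in place of $\gamma_{\beta(\alpha)}(p)$.
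\end{theorem}

\begin{proof}
Let $\alpha\leq1/2$ and $\omega=(1-2\alpha)/(1-\alpha)\in[0,1)$. Identity \eqref{eq:decomposition} can be written as
\begin{equation}
K(\lambda)+E_\alpha(\lambda)=\omega\bigl[H(\lambda)+K(\lambda)\bigr]+(1-\omega)\bigl[H(\lambda)+K(\alpha\lambda)/\alpha\bigr].
\label{eq:convex}
\end{equation}
Apply Lemma~\ref{lem:tensor} to each term, and consider the contribution of a coordinate with $p=p_i$ and $s=c_i\lambda>0$.

If $p<1/2$, the contribution is at most $s^2[\omega G_1(s)+(1-\omega)G_\alpha(s)]$. By Proposition~\ref{prop:balance}, the bracket does not decrease when $s$ is replaced by $s'=\min\{s,s_p\}$. At $s'$ it equals $\Phi_\alpha(p,s')/s'^2$, by \eqref{eq:convex} for a single Bernoulli variable. The contribution is therefore at most $\gamma_\alpha(p)s^2/2$.

If $p=1/2$, we use $k_a(s)\leq s^2/8$ and $h_a(s)\leq s^2/8$. The contribution is at most $[2\omega+(1-\omega)(1+\alpha)]s^2/8=(2-\alpha)s^2/8$. This bound applies in particular to $\Phi_\alpha(1/2,s)$, and it is asymptotically attained there as $s\to0$. Hence
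\begin{equation}
\gamma_\alpha(1/2)=\frac{2-\alpha}{4},\qquad 0<\alpha\leq\frac12,
\label{eq:fair}
\end{equation}
and the contribution is again at most $\gamma_\alpha(p)s^2/2$. Summing over $i$ proves \eqref{eq:main} for $\alpha\leq1/2$.

For $1/2<\alpha<1$, the claim follows from $E_\alpha\leq E_{1/2}$. For $\alpha\geq1$, we have $E_\alpha\leq0$, and Lemma~\ref{lem:tensor} together with \eqref{eq:ks} gives $K(\lambda)\leq C_1^\star\lambda^2/2$. Markov's inequality yields \eqref{eq:main-tail}. Optimality is Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
For $\alpha>1$, the optimal constant is the one given by KL divergence and the correction is nonpositive. The gain from orders above one that is noted in~\cite[Remark 3]{evg} for Bernoulli sums therefore has no counterpart over the whole class \eqref{eq:bd}. Optimality here always refers to this class. For a particular additive function on a larger alphabet, the constants of~\cite{evg} use the laws of the summands and may be smaller.
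\end{remark}

\subsection{The critical order}\noindent
The optimal constant is discontinuous at $\alpha=1$. The size of its jump measures the price of dropping additivity at orders just below one.

\begin{proposition}\label{prop:jump}
For $0<p\leq1/2$,
\[
\tfrac32\,\kappa_1(p)\leq\gamma_{1/2}(p)\leq4\kappa_1(p).
\]
The ratio $\gamma_{1/2}(p)/\kappa_1(p)$ equals $3/2$ at $p=1/2$ and tends to $4$ as $p\to0$.
\end{proposition}

\begin{proof}
The value at $p=1/2$ follows from \eqref{eq:fair}. Let $p<1/2$ and $L=L_p$. By \eqref{eq:herbst} and \eqref{eq:decomposition},
\[
\Phi_{1/2}(p,s)=h_p(s)+2k_p(s/2)=\int_0^s\max\{u,s-u\}\,\sigma'(u-L)\,\dd u.
\]
Take $s=3L/2$ and substitute $u=L(1\pm y)$. The integral becomes $L^2\int_0^1W(y)\sigma'(Ly)\,\dd y$, where
\[
W(y)=\max\{1-y,\tfrac12+y\}+(1+y)\1_{\{y\leq1/2\}}.
\]
The function $W$ has integral $27/16$. It is at least $2$ on $[0,1/2]$ and at most $3/2$ on $(1/2,1]$. Thus $W(y)-27/16$ and $\sigma'(Ly)-\sigma'(L/2)$ have the same sign. Integrating their product gives
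\[
\Phi_{1/2}(p,s)\geq\frac{27L^2}{16}\int_0^1\sigma'(Ly)\,\dd y=\frac34s^2\kappa_1(p),
\]
which is the lower bound.

For any $s>0$, let $m=q_p(s)-p$. Then $m^2\leq2\kappa_1(p)h_p(s)\leq2\kappa_1(p)sm$. Hence $\Phi_{1/2}(p,s)\leq sm\leq2\kappa_1(p)s^2$, which is the upper bound. Finally, let $p\to0$ and $s=L+\log L$. Then $\Phi_{1/2}(p,s)\geq h_p(s)\sim L$, whereas $\kappa_1(p)\sim1/(2L)$. The ratio therefore tends to $4$.
\end{proof}

\begin{corollary}\label{cor:critical}
For each $0<p\leq1/2$ there is a critical order $\alpha_c(p)$, with
\[
\frac12\leq\alpha_c(p)\leq\frac1{1+2\kappa_1(p)}<1,
\]
that has the following property. For $0<\alpha<1$, inequality \eqref{eq:evg} with $C_\alpha=n\kappa_\alpha(p)$ holds for all $n$, all $\lambda>0$ and all Lipschitz functions under $\Ber(p)^{\otimes n}$ if and only if $\alpha\leq\alpha_c(p)$. Moreover, $\alpha_c(1/2)=2/3$.
\end{corollary}

\begin{proof}
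By Theorem~\ref{thm:upper}, the inequality holds exactly when $\kappa_\alpha(p)\geq\gamma_{\beta(\alpha)}(p)$. This is true for $\alpha\leq1/2$. For $1/2\leq\alpha<1$ the right-hand side is constant. The left-hand side is nonincreasing, and it is continuous because $\frac{1-\alpha}{\alpha}D_\alpha$ is nonincreasing in $\alpha$~\cite[Theorem 16]{vanerven}. By \eqref{eq:gilardoni} and Proposition~\ref{prop:jump}, the condition forces $(1-\alpha)/(4\alpha)\geq\kappa_1(p)/2$. This proves that $\alpha_c(p)$ exists and satisfies the stated bounds.

At $p=1/2$, inequality \eqref{eq:gilardoni} and the limit $q\to p$ in \eqref{eq:constants} give $\kappa_\alpha(1/2)=1/(4\alpha)$. This is at least $\gamma_{1/2}(1/2)=3/8$ exactly when $\alpha\leq2/3$.
\end{proof}

For example, $\alpha_c(0.1)<0.74$, while the optimising order reported for $p=0.1$ in~\cite[Fig.~1]{evg} is about $0.83$.

\subsection{The best use of the correction}\noindent
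One may also ask whether subtracting $E_\alpha$ from a quadratic is the best way to use it. On the cube, Theorem~\ref{thm:profiles} gives the optimal dependence on the correction. Fix $0<p\leq1/2$, $0<\alpha<1$ and $\lambda>0$. For $0\leq r\leq h_p(\lambda)$, define
\[
B(r)=\min\left\{k_p(\lambda),\ \lambda\int_0^{\alpha\lambda}\frac{\min\{h_p(s),r\}}{s^2}\,\dd s+\frac{1-\alpha}{\alpha}\,r\right\}.
\]

\begin{proposition}\label{prop:best}
If $f$ is Lipschitz under $\Ber(p)^{\otimes n}$ and $E_\alpha(\lambda)\geq n(h_p(\lambda)-r)$, then $K(\lambda)\leq nB(r)$. For each $r$, there is a sequence of Lipschitz functions with $E_\alpha(\lambda)\geq n(h_p(\lambda)-r)-o(n)$ and $K(\lambda)=nB(r)+o(n)$. Moreover, $B(r)<k_p(\lambda)$ if and only if $r<r_0:=d_\alpha(q_p(\lambda)\Vert p)$.
\end{proposition}

\begin{proof}
Equations \eqref{eq:herbst} and \eqref{eq:average} give
\begin{equation}
K(\lambda)=\lambda\int_0^{\alpha\lambda}\frac{H(s)}{s^2}\,\dd s+\frac{1-\alpha}{\alpha}D_\alpha(\nu_\lambda\Vert\mu).
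\label{eq:split}
\end{equation}
The hypothesis and $H\leq nh_p$ imply $D_\alpha(\nu_\lambda\Vert\mu)\leq nr$. By \eqref{eq:average}, also $H(s)\leq nr$ for $s\leq\alpha\lambda$. Together with $K\leq nk_p$, this proves the bound.

The second entry in $B(r)$ is strictly increasing in $r$. It equals $k_p(\lambda)$ at $r_0$, by \eqref{eq:split} for a single Bernoulli variable. This proves the last assertion, and shows that the sum attains the bound when $r\geq r_0$.

For $r<r_0$, choose $b\in[0,\lambda)$ so that the average in \eqref{eq:average} of $h(s)=h_p(\min\{s,b\})$ equals $r$. If $b\leq\alpha\lambda$, then $r=h_p(b)$; otherwise $r\geq h_p(\alpha\lambda)$. In both cases $h=\min\{h_p,r\}$ on $[0,\alpha\lambda]$. Raise $h$ to $h_p(\lambda)$ across $[\lambda-\varepsilon,\lambda]$, as in the proof of Theorem~\ref{thm:lower}. Applying Theorem~\ref{thm:profiles} and letting $\varepsilon\to0$ slowly with $n$ gives the required sequence, by \eqref{eq:split}.
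\end{proof}

Thus the bound $K\leq nk_p$ of~\cite{abs} can be improved precisely when the correction is known to exceed $n(h_p(\lambda)-r_0)$, which is its value for the sum.

\section{Bernoulli Sums}\noindent
We now measure the gain that \eqref{eq:evg} achieves in its original setting. Let $f$ be a sum of $n$ independent $\Ber(p)$ variables, and write $L=L_p$, $q_\lambda=q_p(\lambda)$ and $\kappa_\alpha=\kappa_\alpha(p)$. For the event $\{\overline X_n-p\geq u\}$, the Chernoff exponent is $d(p+u\Vert p)$. The exponents compared in~\cite{evg} are
\[
I_D(u)=\frac{u^2}{2\kappa_1},\qquad
I_{\rm R}(u)=\sup_{0<\alpha<1,\ \lambda>0}\left\{\lambda u-\frac{\kappa_\alpha\lambda^2}{2}+\frac{E_\alpha(\lambda)}{n}\right\}.
\]
Proposition 3 of~\cite{evg} shows that $I_{\rm R}(u)>I_D(u)$ for $0<u<1-2p$, by perturbing the order near one. For fixed $u\in(0,1)$, we have $d(p+u\Vert p)-I_D(u)\sim u(1-u)\log(1/p)$ as $p\to0$. We show that the optimised order removes all of this loss except for a constant, which we compute.

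Let $y_\star\in(0,1)$ and $c_\star>0$ be the unique solutions of
\begin{equation}
-\log(1-y_\star)=\frac{y_\star}{2(1-y_\star)},\qquad\frac{1-e^{-c_\star}}{c_\star}=1-y_\star,
\label{eq:star}
\end{equation}
and set $q_\star=y_\star/(1-e^{-c_\star})$. Numerically, $y_\star\approx0.715$, $c_\star\approx3.395$ and $q_\star\approx0.740$.

\begin{theorem}\label{thm:gap}
For every fixed $u\in(0,1)$,
\[
\lim_{p\to0}\bigl[d(p+u\Vert p)-I_{\rm R}(u)\bigr]=d(u\Vert q_\star).
\]
The limit is unchanged if orders $\alpha\geq1$ are admitted in $I_{\rm R}$. Moreover, for all sufficiently small $p$ there is a deviation $u_p$, with $u_p\to q_\star$, at which $I_{\rm R}(u_p)$ equals the Chernoff exponent exactly.
\end{theorem}

\begin{proof}
We have $d(p+u\Vert p)-\lambda u+k_p(\lambda)=d(p+u\Vert q_\lambda)$. Hence
\begin{equation}
d(p+u\Vert p)-I_{\rm R}(u)=\inf_{\alpha,\lambda}\bigl\{d(p+u\Vert q_\lambda)+\Delta(\alpha,\lambda)\bigr\},
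\label{eq:gap}
\end{equation}
where $\Delta(\alpha,\lambda)=\kappa_\alpha\lambda^2/2-\Phi_\alpha(p,\lambda)$. With $m=q_\lambda-p$,
\begin{equation}
\Delta(\alpha,\lambda)=\frac{(\kappa_\alpha\lambda-m)^2}{2\kappa_\alpha}+\left[d_\alpha(q_\lambda\Vert p)-\frac{m^2}{2\kappa_\alpha}\right],
\label{eq:Delta}
\end{equation}
and both terms are nonnegative. For $\alpha=1-c/L$ with $0<c<L$,
\begin{equation}
d_\alpha(x\Vert p)=-\log(1-p)-\frac Lc\log\bigl[x^\alpha e^{-c}+(1-x)^\alpha\bigr].
\label{eq:scaled}
\end{equation}
Write $w=1-e^{-c}$ and $g_c(x)=-c^{-1}\log(1-wx)$. As $p\to0$, equation \eqref{eq:scaled} gives $d_\alpha(x\Vert p)/L\to g_c(x)$ uniformly for $x\in[0,1]$. Two derivatives in $x$ converge on compact subsets of $(0,1)$. All of this is locally uniform in $c>0$.

\emph{Upper bound.} We find a pair with $\Delta=0$. Let $c$ range over a small closed interval around $c_\star$, and set $\rho_{p,c}(x)=L(x-p)^2/(2d_\alpha(x\Vert p))$, whose supremum is $L\kappa_\alpha$. Away from $x=0$, this function converges to
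\[
\frac{x^2}{2g_c(x)}=\frac{c}{2w^2}\,\phi(wx),\qquad\phi(y)=\frac{y^2}{-\log(1-y)}.
\]
With $v=-\log(1-y)$, the derivative $\phi'(y)$ has the sign of $2v-(e^v-1)$. Thus $\phi$ has a unique and nondegenerate maximum, at $y_\star$, with value $2y_\star(1-y_\star)$. The limit function is therefore maximised at $y_\star/w\in(0,1)$. Its maximum is $cy_\star(1-y_\star)/w^2$, which equals $q_\star>0.7$ at $c=c_\star$.

Near $x=0$, inequality \eqref{eq:gilardoni} gives $\rho_{p,c}(x)\leq1/2+c\,\kappa_1(x)/\alpha$. This is below $0.6$ on a fixed interval $[0,\varepsilon]$. It follows that, for small $p$, the function $\rho_{p,c}$ has a unique maximiser $x(p,c)$. This maximiser is continuous in $c$ and converges uniformly to $y_\star/w$.

Choose $\lambda$ so that $q_\lambda=x(p,c)$. Then the second term in \eqref{eq:Delta} vanishes. Also $\lambda=L+O(1)$, so uniformly in $c$,
\[
\kappa_\alpha\lambda-m\longrightarrow\frac{y_\star}{w}\left[\frac{c(1-y_\star)}{w}-1\right].
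\]
Since $c/w$ is strictly increasing, the limit changes sign at $c_\star$. By the intermediate value theorem, for small $p$ there is $c(p)\to c_\star$ at which the first term in \eqref{eq:Delta} vanishes too. The corresponding $q_\lambda$ tends to $q_\star$. By \eqref{eq:gap}, the upper limit of the gap is at most $d(u\Vert q_\star)$, and the gap is zero at $u_p=q_\lambda-p$.

\emph{Lower bound.} Take any sequence $p\to0$, with orders $\alpha>0$ and parameters $\lambda>0$, along which the expression in \eqref{eq:gap} is bounded. Then $q_\lambda$ stays away from $0$ and $1$. After passing to a subsequence, $q_\lambda\to q\in(0,1)$ and $\lambda=L+O(1)$. Since $\Delta\geq0$, it suffices to show that $q=q_\star$.

Suppose that $\alpha\geq1$. Then $\Phi_\alpha(p,\lambda)\leq k_p(\lambda)=O(1)$. Testing the supremum defining $\kappa_\alpha$ at the point $1$ gives $\kappa_\alpha\geq(1-p)^2/(2\log(1/p))$. Thus $\Delta\geq L/4-O(1)$, which is unbounded. Hence $\alpha<1$ eventually, and we set $c=(1-\alpha)L$.

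Since $\Delta\geq\kappa_\alpha\lambda^2/2-\lambda$, the product $L\kappa_\alpha$ is bounded. By \eqref{eq:scaled}, $d_\alpha(1/2\Vert p)/L\leq(\log2)/c+o(1)$. Testing $\kappa_\alpha$ at the point $1/2$ therefore shows that $c$ is bounded. Along a further subsequence, $c\to\bar c\geq0$ and $L\kappa_\alpha\to\bar\kappa$.

We have $d_\alpha(x\Vert p)/L\to g_{\bar c}(x)$ uniformly, where $g_0(x)=x$. For $\bar c=0$, this follows from monotonicity in the order, since $d(x\Vert p)/L\to x$ and $g_c\to g_0$ as $c\to0$. Passing to the limit in the definition of $\kappa_\alpha$ and in $\Delta/L$ gives
\[
x^2\leq2\bar\kappa\,g_{\bar c}(x)\quad(0<x<1),\qquad\frac{\bar\kappa}{2}-q+g_{\bar c}(q)=0.
\]
Together, these imply $(\bar\kappa-q)^2\leq0$. Hence $\bar\kappa=q$ and $g_{\bar c}(q)=q/2$, which excludes $\bar c=0$. The nonnegative function $g_{\bar c}(x)-x^2/(2q)$ vanishes at $q$, so $g_{\bar c}'(q)=1$. With $w=1-e^{-\bar c}$ and $y=wq$, these two equations read
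\[
-\log(1-y)=\frac{\bar c\,y}{2w},\qquad w=\bar c\,(1-y).
\]
They are equivalent to \eqref{eq:star}. Therefore $y=y_\star$, $\bar c=c_\star$ and $q=q_\star$.
\end{proof}

\begin{remark}
The gain in Theorem~\ref{thm:gap} is obtained at orders $\alpha=1-(c_\star+o(1))/L$, with $L\kappa_\alpha\to q_\star$. By Proposition~\ref{prop:jump}, an inequality valid for all Lipschitz functions at these orders needs a constant of at least $(2+o(1))/L$. For small $p$, the inequality that brings sums within a constant of the Chernoff exponent thus fails for general functions.
\end{remark}

\end{document}
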